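\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Excluded volume can stabilize a queue at exactly critical load}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the exclusive queueing process (EQP) customers walk to the server under an exclusion rule. The outflow of a diverging EQP loads an identical EQP behind it exactly to capacity. For parallel update with hopping probability $0<p<1$ and service probability $0<\beta<1$, we prove that the waiting time and length of the second queue have bounded moments if and only if $\beta\ge1-\sqrt{1-p}$. In that range the same holds for any fixed number of further queues. On a ring of a fixed number of such queues, a jam that initially contains all customers stays in place longer than any power of their number. Boundedness and persistence extend to general step and service times with exponential tails, under a nondegeneracy condition and an inequality between finite-size currents. The inequality holds whenever a service is stochastically no longer than a step. For equally spaced arrivals, nondegenerate steps and unbounded service times, we decide stability at critical load for every server speed except one threshold value.
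\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The totally asymmetric exclusion process (TASEP) is the simplest model of motion in single file \cite{Liggett}. One of its characteristic features is that a short open system can carry more current than a long one \cite{DEHP,ERS,KM}.

Classical queueing theory has no such effect, because the server works at the same speed however long the line is. A queue with random service times therefore cannot be run at full capacity. Its mean waiting time diverges as the load approaches one, even if customers come at equal intervals \cite{Kingman}. If two identical servers are placed in series and the first is overloaded, the $n$th customer waits a time of order $\sqrt n$ at the second \cite{GW}.

The exclusive queueing process (EQP) joins the two models \cite{Arita,Yanagisawa,AY}. In each time step a customer joins the end of the line with probability $\alpha$, each customer facing an empty site advances with probability $p$, and the customer at the server leaves with probability $\beta$. For parallel update the convergent and divergent phases are separated by \cite{AY}
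\begin{equation}\label{eq:ac}
\alpha_c=\begin{cases}\beta(p-\beta)/(p-\beta^2)&(\beta<\beta_c),\\ \beta_c/2&(\beta\ge\beta_c),\end{cases}
\qquad \beta_c=1-\sqrt{1-p}.
\end{equation}
Arita and Schadschneider \cite{AS} solved the dynamics for $p=1$. They found that the waiting time on the critical line grows diffusively, as in the classical queue, and they proposed $p<1$ and systems with several lanes for further study. For $p<1$ and $\beta>\beta_c$ a stationary state exists at $\alpha_c$, but its mean length is infinite \cite{AY}. Simulations suggest growth like $t^{1/4}$ there, and a first-order transition for another update rule at large $p$ \cite{AS13}. These works treat one queue with memoryless arrivals, steps and services.

In this paper we show that excluded volume can remove the divergence at full capacity altogether. Critical load arises without tuning when a queue is fed by the outflow of an identical overloaded queue, much as in the outflow of a traffic jam \cite{NP}. For $\beta\ge\beta_c$ we prove that all moments of the downstream waiting time and length stay bounded. For $\beta<\beta_c$, which includes the case $p=1$, $\beta<1$ of \cite{AS}, the waiting time is not even tight. Both statements follow from theorems for general step and service times, where no exact solution is known.

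The mechanism is that a shorter queue is faster. Kafri et al.\ \cite{Kafri} based a conjectural criterion for phase separation on this mechanism, replacing each domain by a site of a zero-range process. Here the noise of the current matters as much as its mean, and for general laws neither can be computed. Our main step is an inequality that bounds the noise by the finite-size gain in current.

The tools come from last-passage percolation, whose use for queues in series is classical \cite{GW,Martin}. We need the recently proved differentiability of its shape function \cite{JRS}. The idea that independent parallel strips restrict fluctuations appears, in a one-sided form, in the work \cite{OpenAI} on which that proof builds. For a slow server we use the pinning picture of Ginsburg \cite{Ginsburg}.

Section~\ref{sec:results} defines the general EQP and states the results. We find its capacity in Sec.~\ref{sec:capacity} and prove the fluctuation estimate in Sec.~\ref{sec:rigidity}. Queues in series and on a ring are treated in Secs.~\ref{sec:waiting} and \ref{sec:ring}, and slow servers in Sec.~\ref{sec:slow}. Section~\ref{sec:conclusion} contains concluding remarks. The Appendix verifies the hypotheses for parallel update.

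\section{Model and results}\label{sec:results}

Sites are numbered $j=1,2,\dots$, with the server at $j=1$. Customers $n=1,2,\dots$ arrive at times $A_1\le A_2\le\cdots$. A customer at site $j\ge2$ begins a step when site $j-1$ is free, and the step takes time $w(n,j)$. The service takes time $w(n,1)$. These \emph{weights} are independent and positive. Steps are distributed as a variable $w$ and services as a variable $S$. \emph{Throughout, $w$ and $S$ have a finite exponential moment.}

Customer $n$ enters at the site $\ell_n$ behind the last customer and leaves site $j$ at time $t(n,j)$. Thus $\ell_1=1$ and
\begin{align}
\ell_n&=1+\#\{j\le\ell_{n-1}:t(n-1,j)\ge A_n\},\label{eq:ell}\\
t(n,j)&=w(n,j)+\max\{t(n,j+1),\,t(n-1,j-1)\}\qquad(1\le j\le\ell_n),\label{eq:rec}
\end{align}
with $t(n,\ell_n+1)=A_n$ and $t(\cdot,0)=-\infty$. The departure time is $D_n=t(n,1)$ and the waiting time is $T_n=D_n-A_n$. Until the next arrival the length is at most $\ell_n$. The parallel EQP is the case of Bernoulli arrivals and of $w,S$ geometric on $\{1,2,\dots\}$ with parameters $p,\beta$.

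We say that a queue has \emph{bounded moments} if $\sup_n\av{T_n^r+\ell_n^r}<\infty$ for every $r$. Events indexed by $n$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability $O(n^{-r})$ for every $r$. The positive constants $c,C$ may change from line to line.

Extend the weights to all $n\in\mathbb Z$. A \emph{path} is a sequence of points with steps $(n,j)\to(n,j-1)$ or $(n,j)\to(n+1,j+1)$. Its weight is the sum of the weights of its points, the first point excluded. For $L\ge2$ let $G_L(m,n)$ be the largest weight of a path from $(m,1)$ to $(n,1)$ on the sites $1,\dots,L$, and put $G=G_\infty$. By superadditivity the \emph{cycle times}
\begin{equation}
\theta_L=\lim_n\frac{\av{G_L(0,n)}}n=\sup_n\frac{\av{G_L(0,n)}}n,\qquad
\theta=\theta_\infty=\sup_{L<\infty}\theta_L
\end{equation}
exist. They are finite by the exponential moment assumption. The number $1/\theta_L$ is the current through a corridor of $L$ sites whose last site is refilled at once.

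Let $\theta_L^0$ and $\theta^0$ be the same quantities with $S$ replaced by $w$. Paths avoiding site 1 give $\theta_L\ge\theta^0_{L-1}$, so $\theta\ge\theta^0$. We call the server \emph{slow} if $\theta>\theta^0$. We use the following conditions.
\begin{itemize}
\item[(R)] $P(w>\theta^0/2)>0$.
\item[(Q)] For some integer $M\ge1$ and all large $L$, $\ \theta_L\le\theta^0_{ML}$.
\item[(Q$'$)] $\theta=\theta^0$, and for some integer $M\ge1$, some $c>0$ and all large $L$, $\ \theta-\theta_L\ge c\,(\theta-\theta^0_{ML})$.
\end{itemize}
Condition (R) is a nondegeneracy condition. It holds if $w$ is unbounded. By a union bound over paths, it also holds if $w$ takes its largest value with probability less than $1/2$. Condition (Q) says that a corridor ending in the server is no slower than a plain corridor $M$ times as long. It holds with $M=1$ if $S$ is stochastically at most $w$, and it implies (Q$'$).

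\begin{theorem}\label{th:cap}
Let the arrivals be a renewal process of rate $\alpha$, independent of the weights, whose increments have a finite exponential moment. If $\alpha<1/\theta$, the queue has bounded moments. If $\alpha>1/\theta$ and $S$ is unbounded, then $\ell_n\ge cn$ w.o.p.\ for some $c>0$.
\end{theorem}

So the capacity is $\alpha_c=1/\theta$. We call a queue \emph{overloaded} in the second case of Theorem~\ref{th:cap}, and also if $A_n=0$ for all $n$, in which case $\ell_n=n$. Queues \emph{in series} carry a superscript $(k)$. They have independent weights with the same laws, and $A^{(k+1)}_n=D^{(k)}_n$. Our main result is the following.

\begin{theorem}\label{th:main}
Assume (R), and let queues $1,\dots,K$ be in series. They all have bounded moments in each of the following cases.
\begin{itemize}
\item[(a)] (Q) holds, and queue 1 is fed by an identical overloaded queue 0.
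\item[(b)] (Q$'$) holds, and the arrivals at queue 1 are deterministic with $A_{n+1}-A_n\ge\theta$. The bounds are uniform over all such arrival sequences.
\end{itemize}
\end{theorem}

For equally spaced arrivals and unbounded $S$, the transition in case (b) is therefore of first order. The waiting time has uniformly bounded moments up to and including $\alpha_c$, and the queue grows linearly beyond it.

\begin{theorem}\label{th:ring}
Assume (R) and (Q). Join queues $0,1,\dots,K$ into a ring, and start with $N$ customers on the sites $1,\dots,N$ of queue 0 and none elsewhere. Fix $K$ and $\eta,r>0$. Then w.o.p.\ in $N$, queues $1,\dots,K$ have length at most $N^\eta$ at all times up to $N^r$.
\end{theorem}

\begin{theorem}\label{th:slow}
Let the server be slow and $S$ unbounded. Suppose that a queue is fed by an identical overloaded queue, or that $A_n=n\theta$. Then $T_n$ is not tight. In fact $N^{-1}\sum_{n\le N}P(T_n\le x)\to0$ for every $x$.
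\end{theorem}

\begin{corollary}\label{cor}
(i) Consider parallel EQPs with $0<p<1$ and $0<\beta<1$ in series, the first having $\alpha>\alpha_c$. If $\beta\ge\beta_c$, each later queue has bounded moments, and Theorem~\ref{th:ring} holds for these parameters. If $\beta<\beta_c$, the waiting time in the second queue is not tight.

(ii) Assume (R), let $S$ be unbounded, and give the services the law of $bS$. Let the arrivals be equally spaced at exactly the resulting capacity. There is $b_c\in[0,\infty)$ such that the queue has bounded moments for $0<b<b_c$, while $T_n$ is not tight for $b>b_c$.
\end{corollary}

\begin{proof}
Part (i) follows from the theorems and the Appendix. For (ii), note that $\theta_L(b)$ is convex and nondecreasing in $b\ge0$, with $\theta_L(0)\le\theta^0_L$. Put $b_c=\sup\{b:\theta(b)=\theta^0\}$. It is finite because $\theta(b)\ge b\av S$. For $b>b_c$ the server is slow. For $b<b'<b_c$, convexity gives $\theta^0-\theta_L(b)\ge(1-b/b')(\theta^0-\theta^0_L)$, which is (Q$'$).
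\end{proof}

\section{Capacity}\label{sec:capacity}

We begin with three consequences of Eqs.~\eqref{eq:ell} and \eqref{eq:rec}. First,
\begin{equation}\label{eq:F1}
i<n\ \text{ and }\ D_i\ge A_n\quad\Longrightarrow\quad\ell_n\ge n-i+1 .
\end{equation}
Indeed, induction on $h\le n-i$ gives $\ell_{i+h}\ge h+1$ and $t(i+h,h+1)\ge D_i$.

Second, along a path whose points $(i,j)$ all satisfy $j\le\ell_i$, the time $t$ increases by at least the weight of the path. Hence
\begin{equation}\label{eq:F2}
D_n\ge D_m+G_L(m,n)\qquad\text{if }\ \ell_i\ge\min(i-m+1,L)\ \text{ for }m<i\le n .
\end{equation}

Third, we can \emph{backtrack} from any $(n,j)$ with $j\le\ell_n$ by moving to a predecessor that attains the maximum in Eq.~\eqref{eq:rec}. If $j=\ell_n\ge2$ we may choose $(n-1,j-1)$, by Eq.~\eqref{eq:ell}. The procedure ends at the last $m\le n$ with $\ell_m=1$, at the point $(m,2)$, where $t(m,2)=A_m$. Along the resulting path, $t$ increases by exactly the weight.

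We also need a standard concentration bound. The \emph{level} of $(n,j)$ is $n-(j-1)/2$, and each step raises it by $1/2$. Let $F$ be the largest weight in a deterministic family of paths that together occupy $O(n)$ levels and polynomially many points. Then
\begin{equation}\label{eq:conc}
\|F-\av F\|_r\le C_{r,\eta}\,n^{1/2+\eta}\qquad(r\ge1,\ \eta>0).
\end{equation}
To see this, truncate the weights at $\log^2n$, which w.o.p.\ changes nothing. The weights of one level then change $F$ by at most $\log^2n$, and the bounded differences inequality \cite{McDiarmid} applies. In particular, w.o.p.\ polynomially many such variables are all within $n^{1/2+2\eta}$ of their means.

\begin{proof}[Proof of Theorem~\ref{th:cap}]
Let $\alpha<1/\theta$. If backtracking from $(n,1)$ ends at customer $m$, then $\ell_n\le n-m+1$ and
\[
0<T_n\le w(m,1)+G(m,n)-(A_n-A_m).
\]
For fixed $m<n$, the right side has $L^r$ norm $O(n-m)$. By Eq.~\eqref{eq:conc} it is positive with probability $O((n-m)^{-r})$ for every $r$. Summing over $m$ bounds all moments.

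Let $\alpha>1/\theta$. Fix $L$ with $c=(\theta_L-1/\alpha)/2>0$. Let $E(m,h)$ be the event that
\[
w(m,1)+G_L(m,i)\ge A_{i+L}-A_m+c(i-m)\qquad(m\le i\le m+h).
\]
On $E(m,\infty)$, induction with Eqs.~\eqref{eq:F1} and \eqref{eq:F2} gives $\ell_i\ge\min(i-m,L)+1$ and $D_i\ge A_{i+L}+c(i-m)$ for all $i\ge m$.

By Eq.~\eqref{eq:conc}, w.o.p.\ in $h$ the displayed inequality holds for all $i>m+h$ even without the term $w(m,1)$. That term is unbounded and independent of the others. Hence $E(m,\infty)$ has a positive probability independent of $m$, and $E(m,h)\setminus E(m,\infty)$ has probability $O(h^{-r})$.

Take $h=\lfloor\sqrt n\rfloor$. The events $E(m,h)$ with $m\le n/2$ a multiple of $2h$ are independent. So w.o.p.\ $E(m,\infty)$ occurs for some $m\le n/2$. For $i=n-\lceil\eta n\rceil$ with $\eta$ small, we then have $D_i\ge A_i+cn/4\ge A_n$ w.o.p. Equation~\eqref{eq:F1} gives $\ell_n\ge\eta n$.
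\end{proof}

\section{Fluctuations in long corridors}\label{sec:rigidity}

In this section $\theta=\theta^0$. Let $H(\pi)$ be the weight of a path $\pi$ minus $\theta/2$ per step.

Consider for a moment the whole plane, with all weights distributed as $w$. Let $g(x)$ be the limit of $k^{-1}\av{\max H}$, where the maximum is over paths from the origin that rise by $k$ in level and move by $xk$ sites. The function $g$ is even. Also $g(0)=0$, because a block of fixed size fits into a wide corridor and can be repeated there.

We use the theorem of Janjigian, Rassoul-Agha and Sepp\"al\"ainen \cite{JRS} in the following special case: \emph{the shape function of planar directed last-passage percolation with i.i.d.\ nonnegative weights having a finite exponential moment is differentiable in the diagonal direction.} For geometric weights this is clear from the explicit formula \cite{Johansson}. In our coordinates it reads
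\begin{equation}\label{eq:flat}
g(x)=o(|x|)\qquad(x\to0).
\end{equation}

Let $I$ be an interval of $L$ sites. For integers $a\le b$, let $Y_I(a,b)$ be the largest value of $H$ over paths in $I$ from level $a$ to level $b$. It depends only on the levels in $(a,b]$, and it is stationary and subadditive. Its growth rate is $-d_I\le0$, where $d_I=\theta-\theta_L$ if $1\in I$ and $d_I=\theta-\theta_L^0$ otherwise. We first show that $Y_I$ is additive up to $o(L)$.

\begin{lemma}\label{lem:add}
Fix $\epsilon>0$ and put $s=\epsilon L$. For large $L$ and all $k\ge0$,
\begin{equation}\label{eq:mean}
0\le\av{Y_I(0,k)}+kd_I\le s .
\end{equation}
Moreover, w.o.p.\ in $L$, for all $0\le a\le b\le b'\le L^4$,
\begin{gather}
|Y_I(a,a+1)|\le s,\qquad 0\le Y_I(a,b)+Y_I(b,b')-Y_I(a,b')\le s,\label{eq:add}\\
G_L(a,b)-\theta(b-a)\ge Y_I(a,b)-s\qquad\text{if }1\in I.\label{eq:ptp}
\end{gather}
\end{lemma}

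\begin{proof}
We construct cheap connections. By Eq.~\eqref{eq:flat} there are fixed $k_1$ and even $u>0$ such that a slanted block, of height $k_1$ and displacement $\pm u$, has $\av{\max H}\ge-\epsilon u/4$. Put $\kappa=\lceil k_1/u\rceil+1$. Next fix $k_0$ such that a straight block of height $k_0$ has $\av{\max H}\ge-\epsilon k_0/(8\kappa)$.

Take two points of $I$ on integer levels that differ by $k\le2\kappa L$. Assume that $k\ge\kappa L$ or that their sites agree. Join them by $O(1)$ steps away from the ends of $I$, at most $L/u$ slanted blocks, then straight blocks, and $O(1)$ final steps. This path stays in $I$, and its mean $H$ is at least $-\epsilon L/2-O(1)$. By Eq.~\eqref{eq:conc}, w.o.p.\ all such pairs on levels up to $L^4$ have a connection with $H\ge-\epsilon L$. For $k=\kappa L$, the value of the best connection, minimized over the two sites, also has mean at least $-\epsilon L$.

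The lower bound in Eq.~\eqref{eq:mean} is subadditivity. For the upper bound, alternate optimal paths of height $k$ with connections of height $\kappa L$. This gives $\av{Y_I(0,k)}-\epsilon L\le-(k+\kappa L)d_I\le-kd_I$. By Eq.~\eqref{eq:conc} it follows that w.o.p.
\[
-\epsilon L\le Y_I(a,b)\le2\epsilon L\qquad\text{whenever }b-a\le2\kappa L .
\]

Now take optimal paths for $(a,b)$ and $(b,b')$. If $b'-b\ge\kappa L$, replace the initial part of height $\kappa L$ of the second path by a connection from the end of the first. Otherwise replace the whole second path by a connection that ends at the site where it starts. The loss is at most $3\epsilon L$.

For Eq.~\eqref{eq:ptp}, replace both ends of an optimal path by connections to site 1. If $b-a<2\kappa L$, use a single connection instead. The loss is at most $6\epsilon L$. Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

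Fix an integer $M\ge1$ and set
\begin{equation}
\bar L=(M+1)L,\qquad\Gamma=\theta_{\bar L}-\min(\theta_L,\theta^0_{ML}).
\end{equation}
A difference $\Gamma$ between cycle times needs $L/\Gamma$ customers to build up a delay of order $L$. The next proposition shows that the noise accumulated meanwhile is $o(L)$, whatever the size of $\Gamma$.

\begin{proposition}\label{prop:rigid}
Assume $\theta=\theta^0$ and (R). Then $\Gamma\ge cL^{-5/2}$ for large $L$. For fixed $B,\epsilon>0$, with probability tending to one as $L\to\infty$, the following hold for all $0\le m\le n\le BL/\Gamma$ and all paths $\pi$ on the sites $1,\dots,L$ from customer $m$ to customer $n$:
\begin{align}
H(\pi)&\le-(n-m)(\theta-\theta_L)+\epsilon L,\label{eq:up}\\
G_{\bar L}(m,n)&\ge(n-m)\theta_{\bar L}-\epsilon L.\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
Let $Y$, $Y'$ and $Z$ denote $Y_I$ for the intervals $[1,L]$, $[L+1,\bar L]$ and $[1,\bar L]$. Then $Y$ and $Y'$ are independent, and $Z\ge\max(Y,Y')$. Apply Lemma~\ref{lem:add} to all three with the common error $s=\delta L$, where $0<\delta<1$ is fixed. Let $\mathcal G$ be the event on which its conclusions hold.

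\emph{Step 1: an upper bound on the variance.} We claim that, with $C$ independent of $\delta$, for large $L$ and $k\le L^4$,
\begin{equation}\label{eq:var}
\Var Y(0,k)+\Var Y'(0,k)+\Var Z(0,k)\le C(k\Gamma+s)^2 .
\end{equation}
Put $U=Z-Y\ge0$ and $y=2(k\Gamma+s)$. By Eq.~\eqref{eq:mean} and Markov's inequality, $P(U(0,k)>y)\le1/2$. On $\mathcal G$ the process $U$ is additive up to $s$, and $U(a,a+1)\le2s$.

We use the stopping argument of Hoffmann-J\o rgensen \cite{HJ}. Let $a_0=0$, and let $a_{i+1}$ be the first $b>a_i$ with $U(a_i,b)>y+s$. On $\mathcal G$, the inequality $a_1\le k$ implies $U(0,k)>y$, because $U(a_1,k)\ge0$. Hence $P(a_1\le k)\le2/3$. Successive gaps use fresh levels, so $\nu=\max\{i:a_i\le k\}$ satisfies $P(\nu\ge i)\le(2/3)^i$. On $\mathcal G$ we have $U(0,k)\le(\nu+1)(y+5s)$. The complement of $\mathcal G$ is negligible by the Cauchy--Schwarz inequality. Thus $\|U(0,k)\|_2\le Cy$, and the same holds for $U'=Z-Y'$.

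By independence,
\[
\Var Y+\Var Y'=\Var(Y-Y')=\Var(U'-U).
\]
Together with $Z=Y+U$, this proves Eq.~\eqref{eq:var}.

\emph{Step 2: a lower bound on $\Gamma$.} We resample weights, in the spirit of \cite{NewmanPiza}. By (R) there is $x>\theta/2$ with $q=P(w>x)>0$. Let $\Sigma$ count the weights exceeding $x$ among the $O(kL)$ points that determine $Y'=Y'(0,k)$. Let $Y'_z$ be the value of $Y'$ after the weight at $z$ is replaced by an independent one conditioned to exceed $x$. Then $Y'_z-Y'\ge x-w(z)$ if $z$ lies on a chosen optimal path, and $Y'_z-Y'\ge0$ otherwise. Therefore
\[
\Cov(Y',\Sigma)=q\sum_z\av{Y'_z-Y'}\ge q\,[k(2x-\theta)-\av{Y'}]\ge q\,[k(2x-\theta)-s].
\]
Take $k=L^4$. Since $\Var\Sigma\le CkL$, we get $\Var Y'\ge cL^3$. Comparison with Eq.~\eqref{eq:var} gives $\Gamma\ge cL^{-5/2}$.

\emph{Step 3: a law of large numbers.} Put $n_*=\lceil BL/\Gamma\rceil+L$. Then $n_*\le L^4$ by Step 2, and $n_*=O(L/\Gamma)$ because $\Gamma\le\theta$. Let $\tilde Y(a,b)=Y(a,b)+(b-a)(\theta-\theta_L)$.

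For $b\le n_*$, cut $(0,b]$ into $O(\delta^{-1/2})$ blocks of height at most $\lceil\sqrt\delta L/\Gamma\rceil$. Their values of $\tilde Y$ are independent. Each has mean in $[0,\delta L]$ and, by Eq.~\eqref{eq:var}, variance $O(\delta L^2)$. On $\mathcal G$ their sum differs from $\tilde Y(0,b)$ by $O(\sqrt\delta L)$. As $\delta$ is arbitrary, Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
\max_{b\le n_*}P\big(|\tilde Y(0,b)|>\eta L\big)\to0\qquad\text{for every }\eta>0 .
\end{equation}
Let $b_*$ be the first $b$ with $|\tilde Y(0,b)|>3\eta L$, and take $\delta<\eta$. If $b_*\le n_*$, then on $\mathcal G$ either $|\tilde Y(0,n_*)|$ or $|\tilde Y(b_*,n_*)|$ exceeds $\eta L$. Given $b_*$, the second variable uses fresh levels. So Eq.~\eqref{eq:lln} yields $P(b_*\le n_*)\to0$. By Eq.~\eqref{eq:add}, $\max_{0\le a\le b\le n_*}|\tilde Y(a,b)|/L\to0$ in probability.

The same argument applies to $Z$, and Eq.~\eqref{eq:ptp} then gives Eq.~\eqref{eq:low}. For Eq.~\eqref{eq:up}, remove at most one step at each end of $\pi$ so that it runs between integer levels. W.o.p.\ this changes $H$ by $o(L)$. The end levels differ from $m$ and $n$ by at most $L$, and $L(\theta-\theta_L)=o(L)$. The bound on $\tilde Y$, translated to start at level $-L$, completes the proof.
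\end{proof}

\section{Waiting time at critical load}\label{sec:waiting}

We now prove Theorem~\ref{th:main}. Write $A_n=A_n^{(1)}$. Let $\mathcal F_n$ be generated by the external arrivals and by the weights of customers $1,\dots,n$ in all queues. A single quantity controls all lengths and waiting times:
\begin{equation}\label{eq:V}
V_n=\max_{1\le k\le K}\ \max_{j\le\ell_n^{(k)}}\Big[t^{(k)}(n,j)+\frac\theta2\,j\Big]-A_n,
\qquad T_n^{(k)}\le V_n,\quad\ell_n^{(k)}\le\frac{2V_n}\theta .
\end{equation}

Fix $m<n$ and backtrack from the point that attains this maximum. On reaching the arrival of a customer $i$ at a queue $k\ge2$, continue from $(i,1)$ in queue $k-1$. Stop on reaching customer $i=m$, or the arrival of a customer $i>m$ at queue 1.

This produces at most $K$ paths. Their ranges of customers are consecutive and run from $i$ to $n$, and they use only weights of customers after $m$. A path $\pi$ from $(n',j')$ to $(n'',j'')$ has $2(n''-n')+j'-j''$ steps. So $t+\theta j/2$ increases along it by $H(\pi)+\theta(n''-n')$. Each change of queue adds $\theta/2$, and an arrival at queue 1 contributes $A_i+\theta$. Hence
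\begin{equation}\label{eq:key}
V_n\le V_m\mathbf 1_{\{i=m\}}+K\theta+\sum_\pi H(\pi)+\theta(n-i)-(A_n-A_i).
\end{equation}
Since $\ell_{i'}\le\ell_{i'-1}+1$, the paths use no site beyond $1+(2/\theta)\max_{m\le i'<n}V_{i'}$ when $m\ge1$.

For $m=n-1$ each $H(\pi)$ is a sum over an interval of sites of the single customer $n$. Away from site 1 the summands have mean $\av w-\theta/2\le0$, because $\theta\ge\theta_2^0=2\av w$. The maximal moment inequality for independent sums gives, for all $r\ge2$,
\begin{equation}\label{eq:step}
\av{(V_n-V_{n-1})_+^r\mid\mathcal F_{n-1}}\le C_r(1+V_{n-1})^{r/2}.
\end{equation}

In case (a) we need queue 0 to be much longer than the others. Put $C_0=10(M+1)/\theta$, and call $n\ge2$ a \emph{failure} if
\[
\ell_n^{(0)}<\min(n,C_0V_{n-1}).
\]
In case (b) there are no failures by definition. Fix $m_0\ge1$. For $n\ge m_0$, let $\tilde V_n=V_n$ if there is no failure in $(m_0,n]$, and $\tilde V_n=0$ otherwise. This process is adapted and also satisfies Eq.~\eqref{eq:step}.

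\begin{lemma}\label{lem:drift}
Given $\mathcal F_m$ with $\tilde V_m=v$, the process $\tilde V$ falls to $v/2$ or below within $v^4$ customers, and before exceeding $2v$, with probability $1-o(1)$ as $v\to\infty$. The error is uniform in $m$, $m_0$ and the past.
\end{lemma}

\begin{proof}
Take $L=\lceil4v/\theta\rceil+1$, and shift Proposition~\ref{prop:rigid} to start at customer $m$. Require Eq.~\eqref{eq:up} in queues $1,\dots,K$, for paths using only weights of customers after $m$. In case (a) also require Eq.~\eqref{eq:low} in queue 0. This event is independent of $\mathcal F_m$ and has probability $1-o(1)$. We work on it.

Let $0<n-m\le BL/\Gamma$. Suppose that $v/2<\tilde V_{i}\le2v$ for $m\le i<n$ and that $n$ is not a failure. Then the paths in Eq.~\eqref{eq:key} lie on the sites $1,\dots,L$, so
\[
V_n\le v\mathbf 1_{\{i=m\}}+K\theta+K\epsilon L+\theta_L(n-i)-(A_n-A_i).
\]

In case (a), the absence of failures gives $\ell^{(0)}_{i'}\ge\min(i',\bar L)$ for $m<i'\le n$. Equations~\eqref{eq:F2} and \eqref{eq:low} then give $A_n-A_i\ge\theta_{\bar L}(n-i)-\epsilon L$. By (Q), $\theta_{\bar L}-\theta_L=\Gamma$.

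In case (b), $A_n-A_i\ge\theta(n-i)$. By (Q$'$), $\theta-\theta_L\ge c\Gamma$.

Thus in both cases, for small $\epsilon$ and large $v$,
\[
V_n\le\max\{v-c\Gamma(n-m),0\}+v/4 .
\]
The right side is below $2v$, and it equals $v/4$ at $n-m=\lceil v/(c\Gamma)\rceil$. This number is at most $BL/\Gamma$ for a suitable fixed $B$, and it is $O(v^{7/2})$ by Proposition~\ref{prop:rigid}.
\end{proof}

The next step is a drift argument with state-dependent time steps, of the type studied in \cite{MT}.

\begin{lemma}\label{lem:mom}
For every $q\ge1$ we have $\sup_{n\ge m_0}\av{\tilde V_n^q}\le C_q\big(1+\av{V_{m_0}^{q+8}}\big)$, with $C_q$ independent of $m_0$.
\end{lemma}

\begin{proof}
Put $r=q+8$. A \emph{round} starts at a value $v$. It ends when $\tilde V$ leaves $(v/2,2v]$, or after $\lfloor v^4\rfloor$ customers. Let $v'$ be its final value. If $v'>3v$, the last increment $\Delta$ satisfies $\Delta>v$ and $v'\le3\Delta$. Equation~\eqref{eq:step}, with a high exponent and summed over the round, gives $\av{v'^r;v'>3v}\to0$. With Lemma~\ref{lem:drift} we obtain, conditionally on the past, $\|v'\|_r\le3v/4$ for all $v$ above some constant $v_*\ge1$.

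Starting from $\tilde V_m=u>v_*$, run rounds until one ends at $v_*$ or below. Let $\Xi$ be the sum of their initial values. Minkowski's inequality gives $\|\Xi\|_r\le4u$. During these rounds $\tilde V\le2\Xi$, and together they last at most $\Xi^4$ customers. Therefore
\[
\av{\tilde V_{m+h}^q;\ \tilde V>v_*\text{ on }[m,m+h]\mid\mathcal F_m}
\le\av{(2\Xi)^q;\ \Xi^4>h\mid\mathcal F_m}\le\frac{Cu^r}{(1+h)^2}.
\]
If $\tilde V_n>v_*$, let $[m,n]$ be the longest interval with $m\ge m_0$ on which $\tilde V>v_*$. Either $m=m_0$ or $\tilde V_{m-1}\le v_*$. Equation~\eqref{eq:step} gives $\av{\tilde V_m^r;\tilde V_{m-1}\le v_*}\le C$. Summing over $m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In case (b), and in case (a) with $\ell_n^{(0)}=n$, there are no failures. Lemma~\ref{lem:mom} with $m_0=1$ and Eq.~\eqref{eq:V} give the result.

It remains to treat renewal arrivals at queue 0. We claim that $V_n\le\epsilon n$ w.o.p.\ for each $\epsilon>0$. Use Eq.~\eqref{eq:key} with $m=0$, so that backtracking ends at an arrival. The paths lie on sites up to $n+1$. Equations~\eqref{eq:mean} and \eqref{eq:conc} give $H(\pi)\le\epsilon n$ for all of them w.o.p. Next fix $L$ with $\theta-\theta_L<\epsilon/2$. By Theorem~\ref{th:cap}, w.o.p.\ $\ell_i^{(0)}\ge L$ for all $i\ge\sqrt n$. Equations~\eqref{eq:F2} and \eqref{eq:conc} then give $A_n-A_i\ge\theta(n-i)-\epsilon n$ for all $i\le n$ w.o.p. Since $\epsilon$ is arbitrary, the claim follows.

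As $\ell_n^{(0)}\ge cn$ w.o.p., the index $n$ is w.o.p.\ not a failure. Let $\rho$ be the last failure, with $\rho=1$ if there is none. Its tail decays faster than any power. Bounding $V_m$ by $\theta m/2$ plus the sum of all weights used gives $\|V_m\|_r\le C_rm^2$. On $\{\rho=m_0\}$ we have $V_n=\tilde V_n$ for $n\ge m_0$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:mom} now give
\[
\av{V_n^q}\le C\sum_{m_0\le n}m_0^{2q+8}P(\rho=m_0)^{1/2}+Cn^{2q}P(\rho>n)^{1/2},
\]
which is bounded in $n$.
\end{proof}

\section{Symmetry breaking on a ring}\label{sec:ring}

\begin{proof}[Proof of Theorem~\ref{th:ring}]
Give a customer a new number, larger by $N$, on each return to queue 0. Then $A_n^{(0)}=0$ for $n\le N$, and $A_n^{(0)}=D^{(K)}_{n-N}$ afterwards. Lemmas~\ref{lem:drift} and \ref{lem:mom} use queue 0 only through Eq.~\eqref{eq:F2}, adaptedness and the definition of a failure. So they hold on the ring with $m_0=1$, uniformly in $N$.

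We may assume that $\eta<1$ and that $r$ is an integer. By Markov's inequality, w.o.p.\ $\tilde V_n\le\theta N^\eta/2$ for all $n\le N^{r+1}$. We show that on this event there is no failure up to $N^{r+1}$ when $N$ is large.

Suppose that $n$ is the first one. Then $n>N$ and $\ell_n^{(0)}<N/2$. Equation~\eqref{eq:F1} gives
\[
D^{(0)}_{n-\lfloor N/2\rfloor}<A_n^{(0)}=D^{(K)}_{n-N}.
\]
Put $h=\lceil N^\eta\rceil$. For $i<n$ and $k\ge1$ we have $\ell_i^{(k)}\le h$. For $h<i<n$, Eq.~\eqref{eq:F1} therefore gives $D^{(k)}_{i-h}<D_i^{(k-1)}$. Applying this $K$ times yields $D^{(K)}_{n-N}<D^{(0)}_{n-N+Kh}$. Departure times increase and $Kh<N/2$, so the two inequalities contradict each other.

Hence $\ell_n^{(k)}\le N^\eta$ for all $k\ge1$ and $n\le N^{r+1}$. W.o.p.\ the first $N^{r+1}$ services in queue 0 take longer than $N^r$, which completes the proof.
\end{proof}

By symmetry the same holds for each of the $K+1$ positions of the jam. A zero-range description with rates proportional to $1+b/n$, as in \cite{Kafri}, gives only power-law lifetimes for two queues \cite{BL}. It misses the suppression of noise expressed by Eq.~\eqref{eq:var}.

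\section{Slow server}\label{sec:slow}

Here we prove Theorem~\ref{th:slow}. Optimal paths are now pinned to site 1, and $G$ has Gaussian fluctuations. Both facts are due to Ginsburg \cite{Ginsburg} for general weights. We derive the versions that we need.

\emph{Pinning.} Fix $L_0$ with $\theta_{L_0}>\theta^0$. An \emph{excursion} of duration $h\ge1$ is a path from some $(m_1,1)$ to $(m_1+h,1)$ that avoids site 1 in between. Call it \emph{heavy} if its weight is at least $G_{L_0}(m_1+\lceil\sqrt h\rceil,m_1+h)$. The best excursion has mean weight at most $\theta^0h+O(1)$. By Eq.~\eqref{eq:conc}, a heavy one with given ends exists with probability $O(h^{-r})$ for every $r$.

Let $\xi_m$ be the longest duration of a heavy excursion with $m_1\le m\le m_1+h$, and put $e_m=G(m-\xi_m,m+\xi_m)$. Both sequences are stationary and have all moments finite. Every excursion of an optimal path is heavy. Cutting out the one that straddles $m$ gives
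\begin{equation}\label{eq:cut}
0\le G(a,b)-G(a,m)-G(m,b)\le e_m\qquad(a\le m\le b).
\end{equation}
Also $G_L(a,b)=G(a,b)$ if $\xi_m<L$ for all $m\in[a,b]$.

\emph{The input.} Let primes refer to the overloaded queue, and suppose that $\ell'_i\ge L_0$ for all $i\ge\sqrt m$. Backtracking in that queue from $(n,1)$, $n\ge m$, then reaches customer $m$. Consider an excursion of this path that straddles $m$. Its weight is $D'_{m_1+h}-D'_{m_1}$, and $m_1+\lceil\sqrt h\rceil\ge\sqrt m$. So it is heavy by Eq.~\eqref{eq:F2}, and
\begin{equation}\label{eq:input}
A_n-A_m\le G'(m,n)+e'_m .
\end{equation}
By Theorem~\ref{th:cap} this holds for all $n\ge m\ge N/2$, w.o.p.\ in $N$. For $A_n=n\theta$ it holds with $G'(m,n)=\theta(n-m)$ and $e'_m=0$. In either case put $X=G-G'$.

\emph{Brownian limit.} By Eq.~\eqref{eq:cut}, $G(0,2n)$ is a sum of two independent copies of $G(0,n)$, up to an error bounded in $L^2$. Iteration shows that $|\av{G(0,n)}-\theta n|\le C$ and that $2^{-i}\Var G(0,2^i)$ has a limit $\sigma^2$.

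To see that $\sigma>0$, force the path through $(i,1)$. For a large fixed $y$ and all $1\le i\le n$, this gives $\av{G(0,n)\mid w(i,1)>y}\ge\av{G(0,n)}+1$. The covariance of $G(0,n)$ with $\#\{1\le i\le n:w(i,1)>y\}$ is thus at least $nP(S>y)$. Hence $\sigma^2\ge P(S>y)>0$.

Now cut an interval of $O(n)$ customers into blocks of dyadic length of order $n^{3/4}$. The errors in Eq.~\eqref{eq:cut} total $O(n^{1/4})$ in $L^1$. By Eq.~\eqref{eq:conc}, every centered block or partial block is $O(n^{0.4})$ in each $L^r$. The invariance principle for triangular arrays shows that $n^{-1/2}X(0,\lfloor un\rfloor)$, $u\ge0$, converges to a nondegenerate Brownian motion without drift.

By reflection, this motion stays above $-1/4$ up to time $\Lambda-1$ and ends above $2\sqrt\Lambda$ with probability at least $c\Lambda^{-1/2}$ for $\Lambda\ge2$. Fix an integer $\Lambda$ for which this exceeds $3\Lambda^{-3/4}$. For large $h$, the event
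\begin{equation}\label{eq:B}
X(a,n)\ge-\sqrt h/4\quad\text{for }a\le n\le a'=a+(\Lambda-1)h,\qquad X(a,a')\ge2\sqrt{\Lambda h}
\end{equation}
then has probability at least $2\Lambda^{-3/4}$. It is independent of $\mathcal F_a$.

\emph{One scale.} Let $a\ge N/2$, $h\le N$ and $L=\lceil h^{1/4}\rceil$. By the preceding estimates, w.o.p.\ in $h$, for all $a\le i\le n\le a'$,
\begin{equation}\label{eq:reg}
G_L(a,n)=G(a,n),\qquad A_n-A_a\le G'(a,n)+h^{1/4},\qquad A_n-A_i\le h^{1/3}\ \text{ if }n-i\le L .
\end{equation}
Suppose that $T_a\ge\sqrt h$ and that Eqs.~\eqref{eq:B} and \eqref{eq:reg} hold. We claim that for $a\le n\le a'$,
\[
T_n\ge T_a+X(a,n)-h^{1/4}\ge\sqrt h/2 .
\]
If this is true before $n$, then $D_i\ge A_n$ for $i=\max(a,n-L)$. So $\ell_n\ge\min(n-a,L)+1$ by Eq.~\eqref{eq:F1}, and Eq.~\eqref{eq:F2} gives the claim at $n$. In particular $T_{a'}\ge\sqrt{\Lambda h}$.

\begin{proof}[Proof of Theorem~\ref{th:slow}]
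Fix $x,\delta>0$, and take $h_0$ large in terms of them. Let $N\ge2h_0$, and let $m\in[N/2,N]$ satisfy $P(T_{m-1}\le x)\ge\delta$. Condition on $w(m,1)\ge\sqrt{h_0}$. This event has a fixed positive probability and forces $T_m\ge\sqrt{h_0}$. It is independent of $T_{m-1}$, and of the events \eqref{eq:B} and \eqref{eq:reg} for $a\ge m$.

Put $h_i=\Lambda^ih_0$ and $a_i=m+h_i-h_0$. Let $p_i$ be the conditional probability that $T_{m-1}\le x$, that $T_n>x$ for $m\le n\le a_i$, and that $T_{a_i}\ge\sqrt{h_i}$. Then $p_0\ge\delta$, and as long as $h_i\le N$,
\[
p_{i+1}\ge2\Lambda^{-3/4}p_i-1/h_i .
\]
For $h_0\ge\Lambda/\delta$, induction gives $p_i\ge\delta\Lambda^{-3i/4}$ up to the first $i$ with $h_i>N$. For that $i$ we have $a_i\ge N$.

Thus, with probability at least $cN^{-3/4}$, the last $n\le N$ with $T_n\le x$ is $m-1$. These events are disjoint for different $m$. So only $O(N^{3/4})$ indices $m\in[N/2,N]$ have $P(T_{m-1}\le x)\ge\delta$. Summing over dyadic ranges and letting $\delta\to0$ proves the theorem.
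\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that a queue with excluded volume can work at exactly its capacity with all moments of the waiting time bounded. For parallel EQPs in series behind a diverging one, this happens precisely when $\beta\ge\beta_c$. Randomness of the steps is essential. For $p=1$ and $\beta<1$ one has $\theta\ge\theta_2=1+1/\beta>2=\theta^0$, so the model solved in \cite{AS} always has a slow server.

Several questions remain. For general laws we have not shown that (Q) holds for every $b<b_c$, so the classification is less complete for an outflow than for equally spaced arrivals. Theorem~\ref{th:ring} concerns the lifetime of a jam, and does not describe the stationary state or the limit of many queues. We also do not determine the growth exponents for critical Bernoulli arrivals studied in \cite{AS13}. Finally, Kardar--Parisi--Zhang scaling suggests a restoring drift of order $1/L$ and a variance of order $L^{-1/2}$ per customer in a corridor of length $L$. This would give a tail $\exp(-c\sqrt L)$ for the downstream length, whereas we prove only decay faster than every power.

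\appendix

\section{Results on the parallel-update EQP}

Let $w$ and $S$ be geometric with parameters $0<p<1$ and $0<\beta<1$. Both are unbounded, so (R) holds. The corridor of $L$ sites has the current of the open parallel TASEP on $L$ sites with entry probability one. Indeed, all weights are at least one, so the last site is refilled before it is needed.

This current is known exactly \cite{ERS}. In the form given in Eqs.~(38)--(44) of \cite{AY},
\begin{equation}
\theta_L=1+\frac{c_L}{p\,c_{L-1}},\qquad
\sum_{L\ge0}c_Lz^L=\frac1{1-(p/\beta)y(z)},\qquad
y(z)=\frac{1+pz-\sqrt{(1+pz)^2-4z}}2 .
\end{equation}
We have fixed the offset of the index, which plays no role below, so that $\theta_2=1/p+1/\beta$.

The equation $y=z+y(y-pz)$ shows that the coefficients of $z,z^2,\dots$ in $y$ are positive. The singularity of $y$ closest to the origin is a square-root branch point at $z_c=(\beta_c/p)^2$, where $y(z_c)=\beta_c/p$.

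For $\beta\ge\beta_c$, the point $z_c$ is therefore the only dominant singularity of the generating function. Singularity analysis \cite{FS} gives $c_L=Cz_c^{-L}L^{-\nu}[1+C'/L+O(L^{-2})]$ for a real constant $C'$. Here $\nu=3/2$ for $\beta>\beta_c$ and $\nu=1/2$ for $\beta=\beta_c$. Hence
\begin{equation}
\theta_L=\frac2{\beta_c}-\frac{\nu p}{\beta_c^2L}+O(L^{-2}).
\end{equation}
The plain corridor is the case $\beta=p>\beta_c$, so it has $\nu=3/2$. Thus (Q) holds with $M=4$ for all $\beta\ge\beta_c$.

For $\beta<\beta_c$ the dominant singularity is a simple pole below $z_c$, at $y=\beta/p$. It gives $\theta=(p-\beta^2)/[\beta(p-\beta)]>\theta^0$, so the server is slow. In both cases $1/\theta$ agrees with Eq.~\eqref{eq:ac}.

\end{document}
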